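# Navigation and Information Acquisition in Short-Range Gaussian Fields with Polylogarithmically Many Motion Primitives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reconnaissance protocol of Baronov and Baillieul, a robot maps isolines and gradient lines of an unknown planar field, and each new curve starts on one already mapped. We ask how many of these motion primitives are needed to cross a large random field, or to learn anything about its global topology. We treat Gaussian fields obtained by convolving white noise with a smooth, nonnegative, radial kernel that decays exponentially together with its derivatives. Sensing and tracking are exact, each complete curve has unit cost, and the robot may leave the search domain.

With high probability, a robot that does not know the realization comes within unit distance of a prescribed point at distance $L$ using $O(\log^{17}L)$ primitives. Order $\log L$ are necessary even with full knowledge. Starting at the center of a disc of radius $L$, the robot acquires on average $\log_2k-O(\log\log L)$ bits about the topology-induced partition from its first $k$ primitives, for all $k\le L^2$. No strategy exceeds $\log_2(2k+1)$ bits, and within the protocol the largest shortfall over this range cannot be of smaller order than $\log\log L$. Open-loop scans acquire $o(1)$ bits from $L^c$ primitives, for some $c>0$.

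## I. Introduction

A mobile sensor can follow an isoline or a gradient line by local feedback alone. Baronov and Baillieul [1] build a theory of reconnaissance on these two motions. They measure progress by the information that the mapped isolines carry about the *topology-induced partition*, whose cells are the edges of the Reeb tree. For a fixed field they prove that an entropy bound tends to zero, and for Gaussian fields they find by simulation that feedback outperforms open-loop scanning. Related work routes messages along gradients using a precomputed contour tree [2], or counts the point samples needed to approximate one level set [3]. We know of no earlier bounds on how the number of primitives needed in a random field scales with the size of the domain.

The question here is how many primitives it takes to get anywhere. In a field that extends over $L$ correlation lengths, typical gradient lines and isolines have size of order one. One might therefore expect a crossing to take a power of $L$ steps, and the same for the first bit of information. For information gathered by open-loop scans, we prove that this is so.

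With feedback, polylogarithmically many steps suffice for both tasks. We work with the fields of Assumption 1 below, which include those simulated in [1]. The robot senses and tracks exactly, pays one unit per curve, and may leave the search domain. With high probability it reaches the unit neighborhood of a target at distance $L$ in $O(\log^{17}L)$ steps, while $\Omega(\log L)$ are necessary (Theorem 2). The information $I_k$ that it holds after $k$ steps satisfies

$$\log_2k-O(\log\log L)\le \mathbb E I_k\le\log_2(2k+1),\qquad 1\le k\le L^2$$

(Theorem 3). The best possible uniform shortfall from $\log_2 k$ has order $\log\log L$ within the protocol, and order $\log L$ for open-loop strategies (Corollary 1).

The proof has two parts. First, a nested family of well-separated isolines has only $O(\log L)$ members, whatever their levels. This is an analogue of the logarithmic passage time in critical first-passage percolation [4]. It rests on the crossing estimates of Beffara and Gayet [5] and of Muirhead and Vanneuville [6], whose truncation and level-shifting methods we also use.

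Second, the robot must find the places where one long isoline gives access to another. As in Kleinberg's small-world model [7], finding a short route is a separate problem from its existence. An isoline is an edge query in the Reeb tree, as in [8], but here the tree is unknown. We search it by random elimination, in the spirit of the marking algorithm for paging [9].

Section II establishes the geometry of the field. Section III gives the search algorithm and the navigation bounds. Section IV treats information acquisition, and Section V lists open problems. The following notation recurs.

- **Information**
  - $X=B(0,L)$ is the search domain, and $\mu$ is normalized area on $X$.
  - $I_k=H(\mathcal M)-H(\mathcal M\mid\mathcal V_k)$, with entropies in bits under $\mu$.
- **Reconnaissance**
  - $b^{iso}(z)$ and $b^{grad}(z)$ map the isoline and the gradient line through $z$.
  - The *map* is the union of the curves traced so far.
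- **Topology**
  - $\mathcal M$ consists of the components of the plane minus the isolines through critical points.
  - $\mathcal V_k$ consists of the components of the plane minus the isolines mapped in $k$ steps.

Area is written $|E|$. Constants $c,C>0$ depend only on the law of the field, and $L$ is always sufficiently large.

## II. Topology of a Gaussian Field

**Assumption 1.** The field is $f=q\star W$, where $W$ is planar white noise. The kernel $q\not\equiv0$ is smooth, radial and nonnegative, and $|\partial^\alpha q(x)|\le C_\alpha e^{-|x|}$ for every multi-index $\alpha$.

Taking $q\propto e^{-|x|^2/d^2}$ gives the covariance $e^{-|x|^2/2d^2}$ used in [1]. Compactly supported kernels are also allowed. Unlike [1], we do not require $\partial X$ to be an isoline. The field continues beyond $X$, and only area inside $X$ enters the entropies.

The spectral density is positive near the origin, so finitely many distinct values and derivatives of $f$ are jointly nondegenerate. By Bulinskaya's lemma [10, Ch. 6], $f$ is almost surely Morse, and its critical values are distinct and avoid any prescribed countable set.

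An *isoline* is a component of a level set. A *gradient line* is the closure of a complete trajectory of $\nabla f$. We use two published results.

**Fact A** ([6, Thm. 1.11]). Under Assumption 1, for $1\le r<R$, the probability that a component of $\{f\ge0\}$ meets both $\partial B(0,r)$ and $\partial B(0,R)$ is at most $C(r/R)^c$.

**Fact B** (van den Berg–Kesten–Reimer inequality, [11, Thm. 6]). Let $D_1,\dots,D_m$ be Borel events depending on finitely many independent real coordinates. The probability that they occur *disjointly*, meaning that they are guaranteed by pairwise disjoint sets of coordinates, is at most $\prod_i\mathbb P(D_i)$.

By Borel isomorphism, Fact B also holds for coordinates in Polish spaces.

### A. Nested zero isolines

Write $A(z,r)=\{x:r\le|x-z|\le Kr\}$. A *circuit* of this annulus is a Jordan curve in it that surrounds $z$. By Fact A, planar duality and the symmetry $f\mapsto-f$, we may fix $K\ge2$ so that

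$$\mathbb P\big(f>0\text{ on some circuit of }A(z,r)\big)\ge\tfrac34\qquad(r\ge1).\tag{1}$$

Set $\Omega=B(0,KL^2)$, $\lambda=\log L$, $\rho=100\lambda$ and $\delta=L^{-5}$.

**Lemma 1.** There is a centered stationary Gaussian field $\tilde f=\sum_{u\in\mathbb Z^2}f_u$, with independent smooth summands $f_u$ supported in $B(u,\rho)$, such that:

(a) $\|f-\tilde f\|_{C^1(\Omega)}\le\delta$ with probability at least $1-CL^{-11}$;

(b) for each $z$ and $1\le r\le L^2$, with probability at least $1/2$ we have $\tilde f>2\delta$ on some circuit of $A(z,r)$.

*Proof.* Let $\tilde q(x)=q(x)\theta(x/\rho)$, where $\theta$ is a smooth cutoff equal to $1$ on $B(0,1/4)$ and supported in $B(0,1/2)$. Put $f_u=\tilde q\star(W\mathbf 1_{u+[0,1)^2})$. The derivatives of $f-\tilde f$ of order at most three have standard deviation $O(L^{-20})$. Sobolev's inequality on each of $O(L^4)$ unit squares, followed by Markov's inequality, gives (a).

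Since $q\ge0$, adding $C\delta\mathbf 1_{B(z,Kr+C)}$ to $W$ raises $f$ by at least $3\delta$ on $A(z,r)$. By the Cameron–Martin theorem, this changes the law by $O(\delta r)=O(L^{-3})$ in total variation. Now (b) follows from (1), (a) and stationarity. ∎

**Lemma 2.** For large $R$, with probability at least $1-R^{-c}$, the disc $B(0,R)$ contains at least $c\log R$ nested zero isolines surrounding $B(0,R^{2/3})$.

*Proof.* Apply Lemma 1 with $L=\sqrt R$. Order $\log R$ of the annuli $A(0,(2K)^jR^{2/3})$, $j\ge1$, lie in $B(0,R)$, and they are more than $2\rho$ apart. Group them in consecutive pairs. Independently, each pair has probability at least $1/4$ of containing a circuit with $\tilde f>2\delta$ in its first annulus and one with $\tilde f<-2\delta$ in its second. On the event in Lemma 1(a), a zero isoline of $f$ separates these two circuits. Hoeffding's inequality completes the proof. ∎

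By Borel–Cantelli, every bounded set is almost surely surrounded by a zero isoline. All isolines are therefore bounded, a fact that goes back to Alexander [12]. Each is a point, a Jordan curve, or two loops joined at a saddle. As in [1, Sec. II], each cell of $\mathcal M$ is an annulus foliated by isolines, with at most one at each level.

**Lemma 3.** Let $\chi_1,\chi_2$ be zero isolines, with $z$ inside $\chi_1$ and $\chi_1$ inside $\chi_2$. Then the following lie inside $\chi_2$: the gradient line through $z$, every isoline meeting that line, and the cell of $\mathcal M$ containing $z$, if there is one.

*Proof.* The gradient line and the cell are connected, and each meets at most one zero isoline. To reach $\chi_2$, either would also have to meet $\chi_1$. Finally, no isoline crosses $\chi_2$. ∎

### B. Regular realizations

Fix a target $y$ with $|y|=L$, and put

$$\ell=\lambda^2,\qquad\gamma=\lambda^{-4},\qquad g=L^{-10},\qquad\eta=L^{-25}.$$

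Tile the plane by closed squares of side $\ell$, called *tiles*. A *strip* consists of three consecutive tiles in a row or column. A *road* of a strip is a segment in it, parallel to the long sides and joining the short sides, on which $|\nabla f|\ge\gamma$.

A *contour* is an isoline with level in $\eta\mathbb Z$. It is *large* if its diameter exceeds $5\ell$, and *small* otherwise. Almost surely, the contours form a locally finite family of smooth Jordan curves.

**Definition 1.** A realization with the preceding almost sure properties is *regular* if the following hold.

- **(R1)** On $\Omega$, the quantities $|f|$, $|\nabla f|$ and $\|\nabla^2f\|$ are at most $\lambda$.
- **(R2)** Every strip in $\Omega$ has a road, and roads pass through $0$ and $y$.
- **(R3)** If $z,w\in\Omega$ satisfy $|\nabla f(z)|,|\nabla f(w)|\le2g$ and $|f(z)-f(w)|\le g$, then $|z-w|\le1$.
- **(R4)** Two nested zero isolines in $B(0,L^2)$ surround $B(0,2L)$. We write $Y$ for the closed region bounded by the outer one.
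- **(R5)** Every nested family of large contours in $B(0,L^2)$ with mutual distances at least $\ell$ has at most $C\lambda$ members.

**Proposition 1.** The field is regular with probability at least $1-C/\lambda$.

*Proof.* Gaussian concentration on unit squares shows that (R1) fails with probability at most $CL^4e^{-c\lambda^2}$. Property (R4) follows from Lemma 2 with $R=L^2$.

*(R2).* Place $O(\lambda^7)$ points at spacing $\gamma/\lambda$ on a segment of length $3\ell$ in $\Omega$. If (R1) holds and $|\nabla f|<3\gamma$ somewhere on the segment, then $|\nabla f|\le4\gamma$ at one of these points. This has probability $O(\lambda^7\gamma^2)=O(1/\lambda)$, which settles the roads through $0$ and $y$.

By Lemma 1(a), the event that $|\nabla\tilde f|<2\gamma$ somewhere on the segment also has probability $O(1/\lambda)$. A strip contains $c\lambda$ lengthwise segments at spacing $3\rho$, and these events are independent for them. The probability that they all occur in some strip is at most $CL^4(C/\lambda)^{c\lambda}$. Otherwise, on the event in Lemma 1(a), every strip has a road.

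*(R3).* Take a $(g/\lambda)$-net of $\Omega$ with $O(L^4\lambda^2g^{-2})$ points. Under (R1), a violation gives net points $z,w$ at distance at least $1/2$ for which the five-dimensional vector

$$\big(\nabla f(z),\ \nabla f(w),\ f(z)-f(w)\big)$$

is $O(g)$. Its covariance is continuous and nondegenerate for $|z-w|\ge1/2$, and has a nondegenerate limit at infinity. Its density is thus uniformly bounded. A union bound gives probability $O(L^8\lambda^4g^{-4}g^5)=O(\lambda^4L^{-2})$.

*(R5).* Fix $z\in\mathbb Z^2\cap\Omega$. For each power of two $R\in[\ell,2L^2]$, cover $B(z,3R)$ by a bounded number of discs $B(w,R/(3K))$. For each annulus $A(w,R/(3K))$, list two events: it is crossed by a path on which $\tilde f>-2\delta$, or by one on which $\tilde f<2\delta$. Each has probability at most $1/2$ by Lemma 1(b) and symmetry.

The list has at most $J$ events, where we choose an integer $J$ with $2\log_2L\le J\le C\lambda$. By Fact B, the probability that $10J$ of them, with repetitions allowed, occur disjointly is at most

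$$\binom{11J}{J}2^{-10J}\le(11e)^J2^{-10J}\le2^{-5J}\le L^{-10}.$$

With probability $1-O(L^{-6})$, this happens for no $z$.

Assume also the event in Lemma 1(a). Given a family as in (R5), choose $z$ within distance one of its innermost member. A member with diameter in $[R,2R)$ lies in $B(z,3R)$. It meets some covering disc $B(w,R/(3K))$ and leaves $B(w,R/3)$. Since $f$ is constant on it, it witnesses a listed event. Different members are more than $2\rho$ apart, so they use disjoint sets of summands $f_u$. The family therefore has fewer than $10J$ members. ∎

### C. The tree of contours

A *slab* is a component of the plane minus all contours. It has one outer contour and finitely many inner contours, and $f$ varies by at most $\eta$ on it. By the Jordan curve theorem, slabs and contours are the vertices and edges of a tree.

A slab may be very long, but all its contours can be reached from one place. Call $z\in\xi$ a *flattest point* of $\xi$ if it minimizes $|\nabla f|$ on $\xi$.

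**Lemma 4.** Let $f$ be regular and let $v\subset Y$ be a slab.

(a) $|v|\le4$.

(b) If $\xi,\xi'$ are boundary contours of $v$ and $z$ is a flattest point of $\xi$, then $\operatorname{dist}(z,\xi')\le2$.

*Proof.* (a) By (R3), the points of $v$ with $|\nabla f|\le2g$ have area at most $\pi$. Cover the remaining points by squares from a grid of mesh $g/(2\lambda)$. On each such square, (R1) gives a fixed direction in which the derivative of $f$ is at least $g$. Hence $v$ occupies a fraction at most $3\lambda\eta/g^2$ of the square. These squares contribute area $O(L^4\lambda\eta/g^2)=o(1)$.

(b) Call a point of $\bar v$ *flat* if $|\nabla f|\le g$ there. From each point of $\partial v$, follow the gradient line into $v$. Within length $\eta/g$, it meets a flat point or reaches the opposite level.

Suppose that the lines from some boundary contour meet no flat point. They then sweep out an annulus bounded by two contours, and this annulus is $v$. Every point of either contour is within $\eta/g$ of the other, which proves the claim.

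Otherwise, $\xi$ and $\xi'$ come within $\eta/g$ of flat points $w$ and $w'$ respectively. Then $|\nabla f(z)|\le g+\lambda\eta/g\le2g$. By (R3), $|z-w'|\le1$, so $\operatorname{dist}(z,\xi')\le2$. ∎

## III. Reconnaissance with Motion Primitives

A strategy is a sequence of primitives $b^{iso}$ and $b^{grad}$, each with a launch point. It may depend on $L$.

**Definition 2.** A strategy is:

- *tethered* if its first launch is at $0$ and every later launch is on the map;
- *sensor-based* if each choice is a measurable function of an independent random seed, the curves already mapped, and the values of $f$ and $|\nabla f|$ on them;
- *open-loop* if there are points $z_1,z_2,\dots$, independent of $f$, such that the $k$th launch lies on the gradient line through one of $z_1,\dots,z_k$.

Tethering is the launch rule of [1, Fig. 6], started from a single point. The open-loop class includes the scanning strategy [1, Alg. 2] and the random computer players of [1, Sec. VI].

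The strategies constructed below are tethered and sensor-based. If one finishes, or meets an instruction that it cannot execute, it repeats its last primitive.

### A. Directing the tree

Let $E$ be a bounded measurable set known to the robot. A contour is *heavy* if it encloses more than half the area of $E$. Its *front* is its interior if it is heavy, and its exterior otherwise. The other side lies *behind* it. Direct each contour toward its front.

Two inner contours of a slab cannot both be heavy. If one is heavy, so is the outer contour. Hence **at most one edge leaves each slab**.

Write $\xi\preceq\xi'$ if $\xi'$ lies on the directed path that begins with $\xi$. Equivalently, the front of $\xi'$ is contained in the front of $\xi$, so the robot can test this relation for mapped contours.

If $|E|>0$, the heavy contours are nested and there is an innermost one. The slab $v^*$ just inside it has no outgoing edge, so all directed paths lead to $v^*$. If $E=\emptyset$, all contours point outward.

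**Lemma 5.** Given a mapped gradient line $\zeta$, the robot can ensure the following with $O(\lambda)$ isolines. For every contour $\chi$ crossing $\zeta$ at a level in $[-\lambda,\lambda]$, some contour $\chi'\succeq\chi$ is mapped.

*Proof.* In order of level, these contours form a path of at most $2\lambda/\eta+1$ edges. No slab has two outgoing edges, so the contours pointing uphill all precede those pointing downhill. Mapping a contour reveals its direction. Binary search therefore maps the last uphill contour and the first downhill contour, when they exist. Each $\chi$ is $\preceq$ one of these. ∎

### B. Local surveys

Put $h=10^{-4}\lambda^{-5}$. The routine $\mathrm{Survey}(z,E)$ starts with an empty list of *stations* and has two steps.

1. While the map contains a point of $B(z,20\ell)$ farther than $h$ from all stations, make it a station and map both curves through it.
2. Apply Lemma 5 to the gradient line of every station.

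There are $O(\ell^2/h^2)=O(\lambda^{14})$ stations, so a survey costs $O(\lambda^{15})$ primitives. Before the first survey, we regard the map as $\{0\}$.

Let $\mathcal R(z)$ be the union of all roads of strips in the $21\times21$ block of tiles centered on a tile containing $z$. It lies in $B(z,16\ell)$. The robot does not need to know it. For a tile $Q$, let $Q^+$ be the $3\times3$ block centered on $Q$.

**Lemma 6.** Let $f$ be regular and $|z|\le L^2+\ell$. Every large contour meeting $B(z,8\ell)$ meets $\mathcal R(z)$. If the map meets $\mathcal R(z)$, then after $\mathrm{Survey}(z,E)$:

(a) every point of $\mathcal R(z)$ is within $10h$ of a station;

(b) for every large contour $\chi$ meeting $B(z,8\ell)$, some contour $\chi'\succeq\chi$ has been mapped.

*Proof.* Horizontal and vertical roads across a common tile intersect, and adjacent tiles share a strip. Thus $\mathcal R(z)$ is connected. Suppose a large contour meets $B(z,8\ell)$ in a tile $Q$. It must leave $Q^+$, so it meets a road of one of the outer rows or columns of $Q^+$. This proves the first assertion.

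Fix $w\in\mathcal R(z)$. Use coordinates centered at $w$, with the first axis along $\nabla f(w)$. On the square $[-50h,50h]^2$,

$$|\nabla f-\nabla f(w)|\le100h\lambda=\gamma/100.$$

In this square, gradient lines are graphs over the first axis and isolines are graphs over the second, all with slope at most $1/99$.

Suppose that the final distance from $w$ to the stations is exactly $10h$. A nearest station has one coordinate of modulus at most $7.1h$. One of its two curves therefore passes within $8h$ of $w$. Since step 1 has terminated, some station is within $9h$ of $w$, a contradiction.

The distance to the stations is thus never $10h$ on the connected set $\mathcal R(z)$. It is at most $h$ where the map meets that set, and (a) follows.

For (b), take $w\in\chi\cap\mathcal R(z)$. The gradient line of a station within $10h$ crosses the square from left to right, while $\chi$ crosses it from top to bottom. They intersect, and Lemma 5 applies by (R1). ∎

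**Lemma 7.** If $f$ is regular, an initial $\mathrm{Survey}(0,\emptyset)$ maps a large contour, and every contour it maps lies in $Y$.

*Proof.* By Lemma 4(a), some contour meets $B(0,2)$. Follow the outward path from it to the first large contour $\chi$, which exists in $Y$ by (R4). If $\chi$ is not the first contour of the path, its predecessor is small and equals or encloses the first. Lemma 4(b) then gives $\operatorname{dist}(0,\chi)\le2+5\ell+2\le8\ell$.

Since $0\in\mathcal R(0)$, Lemma 6 shows that the survey maps a contour equal to or enclosing $\chi$. Containment in $Y$ follows from (R4) and Lemma 3. ∎

The robot keeps one such large contour and calls it $\xi_0$.

### C. Splitting a set in half

The next routine moves a current contour $\xi$ toward $v^*$. To *advance* is to replace $\xi$ by the last mapped contour on the directed path from $\xi$.

**Algorithm 1:** $\mathrm{Split}(E)$

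1. Set $\xi=\xi_0$ and $\mathcal S=\emptyset$.
2. If $\mathcal S$ is empty, begin a new *phase*: let $\mathcal S$ be the set of tiles meeting $\xi$.
3. Choose $Q\in\mathcal S$ uniformly at random. Survey at its center, using $E$, and advance.
4. Survey at a flattest point of $\xi$, using $E$, and advance. If this step leaves $\xi$ unchanged, stop.
5. Delete from $\mathcal S$ every tile whose $3\times3$ block misses $\xi$. Return to step 2.

**Theorem 1.** Let $f$ be regular, and let $E\subset B(0,2L)$ have area at least $64\pi\ell^2$. After $\mathrm{Split}(E)$, each component of the plane minus the mapped large contours contains at most half the area of $E$. With probability at least $1-L^{-3}$ over its own choices, the routine uses at most $C\lambda^{17}$ primitives.

*Proof.* Let $\xi_0\prec\xi_1\prec\dots\prec\xi_n$ be the directed path to $v^*$. It stays in $Y$, because $\partial Y$ is heavy. It consists of an expanding nested sequence followed by a shrinking sequence of heavy contours, and either part may be empty. Members of the first part equal or enclose $\xi_0$. Members of the second enclose area exceeding $32\pi\ell^2$. So all the $\xi_i$ are large.

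Lemma 6 applies to every survey. In step 3, the tile meets the initial contour of the phase. In step 4, the center lies on the current contour.

*Correctness.* If step 4 starts at $\xi_j$ with $j<n$, Lemma 4(b) places $\xi_{j+1}$ within distance two of the survey center. The index therefore increases. The routine thus stops exactly when step 4 starts at $\xi_n$.

Every boundary contour of $v^*$ comes within distance two of the center of that last survey, and each is maximal for $\preceq$. By Lemma 6(b), all the large ones are mapped, including the outer one. The component containing $v^*$ is contained in the union of $v^*$ and the closed regions bounded by its small inner contours. Its area is at most

$$4+\pi(5\ell+2)^2\le32\pi\ell^2\le|E|/2.$$

Every other component lies behind a contour, and so contains at most half of $E$.

*Number of phases.* Suppose a phase starts at $\xi_i$, and a tile $Q$ is deleted when the current contour is $\xi_j$, with $j>i$. The connected set $Q^+$ meets $\xi_i$ and misses $\xi_j$. It therefore lies behind $\xi_j$ and misses all of $\xi_j,\dots,\xi_n$.

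The blocks of the initial tiles cover the $\ell$-neighborhood of $\xi_i$. Consequently, the initial contours of different phases are at distance at least $\ell$. Applying (R5) to the two nested parts of the path shows that there are $O(\lambda)$ phases.

*Number of iterations.* For $Q\in\mathcal S$, define

$$T(Q)=\max\{j:\xi_j\cap Q^+\ne\emptyset\}.$$

If $Q$ is chosen, step 3 brings the current index to at least $T(Q)$. Unless the routine stops, step 4 increases it further. Every tile $Q'$ that survives step 5 then has $T(Q')>T(Q)$.

Call the iteration *good* if at most half the tiles of $\mathcal S$ have a larger value of $T$ than the chosen one. This has conditional probability at least $1/2$. A good iteration stops the routine or removes at least half of $\mathcal S$.

Each phase starts with at most $L^4$ tiles, so the whole run has at most $s=\lceil C\lambda^2\rceil$ good iterations. By comparison with a binomial variable and Hoeffding's inequality, it exceeds $4s$ iterations with probability at most $e^{-s/2}\le L^{-3}$. Each iteration costs $O(\lambda^{15})$ primitives. ∎

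### D. Reaching a distant point

**Theorem 2.** Suppose Assumption 1 holds and $|y|=L$.

(a) There is a tethered, sensor-based strategy that, with probability at least $1-C/\log L$, maps a point within distance one of $y$ using at most $C\log^{17}L$ primitives.

(b) With probability at least $1-L^{-c}$, every tethered sequence of at most $c\log L$ primitives stays in $B(0,\sqrt L)$, even if it is chosen with full knowledge of $f$.

*Proof.* (a) Run $\mathrm{Survey}(0,\emptyset)$, then $\mathrm{Split}(B(y,8\ell))$, then $\mathrm{Survey}(y,\emptyset)$. Suppose $f$ is regular. After the split, the connected set $B(y,8\ell)$ must meet a mapped large contour. Lemma 6 therefore applies to the last survey. Since $y\in\mathcal R(y)$, some station is within $10h<1$ of $y$. Proposition 1 and Theorem 1 give the probability and the cost.

(b) Let $\chi_1,\chi_2,\dots$ be the isolines given by Lemma 2 with $R=\sqrt L$, ordered outward. By Lemma 3 and induction, the map lies inside $\chi_{j+1}$ after $j$ primitives. ∎

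**Remark 1.** Smoothness alone does not give (a). For the ripple $f(x)=\cos|x|$, the argument in (b) forces order $L$ primitives.

## IV. Reconnaissance and Information

### A. The information in a data-induced partition

Each isoline adds at most two cells to $\mathcal V_k$. Every strategy therefore satisfies

$$I_k=H(\mathcal V_k)-H(\mathcal V_k\mid\mathcal M)\le H(\mathcal V_k)\le\log_2(2k+1).\tag{2}$$

On average, the first inequality loses only a constant.

**Lemma 8.** For every strategy and every $k\le L^2$, $\mathbb E H(\mathcal V_k\mid\mathcal M)\le C$.

*Proof.* Sum over cells $M$ with $b_M=|M\cap X|>0$. If $k_M$ mapped isolines lie in $M$, they cut it into $k_M+1$ pieces. Also,

$$1+k_M\le(1+k_M/b_M)\max(1,|M|).$$

Since $\sum_Mk_M\le k$, Jensen's inequality gives

$$H(\mathcal V_k\mid\mathcal M)\le\sum_M\frac{b_M}{|X|}\log_2(1+k_M)\le\log_2\Big(1+\frac{k}{|X|}\Big)+\int\log_2^+|M(x)|\,d\mu(x),$$

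where $M(x)$ is the cell containing $x$. Lemmas 2 and 3 give $\mathbb P(|M(0)|>\pi R^2)\le R^{-c}$ for large $R$. By stationarity, the last integral has bounded expectation. ∎

### B. The feedback strategy

**Theorem 3.** Under Assumption 1, there is a tethered, sensor-based strategy such that, for all $1\le k\le L^2$,

$$\mathbb E I_k\ge\log_2k-17\log_2\log L-C.$$

In particular, $O(\log^{17}L)$ primitives yield at least one bit on average.

*Proof.* Run $\mathrm{Survey}(0,\emptyset)$. Then perform rounds $j=1,2,\dots$ as long as $2^j\le L^2/(64\ell^2)$. In round $j$, call $\mathrm{Split}(V\cap X)$ for each cell $V$ that has $\mu(V)>2^{-j}$ at the start of the round. There are fewer than $2^j$ such cells, and fewer than $L^2$ calls in all.

With probability at least $1-C/\lambda$, the field is regular and every call meets the cost bound of Theorem 1. On this event, induction shows that all cells have measure at most $2^{-j}$ after round $j$. By then, at most $C2^j\lambda^{17}$ primitives have been used.

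The last round has $2^j\ge L^2/(128\lambda^4)$. Hence, for every $k\le L^2$, all cells of $\mathcal V_k$ have measure at most $C\lambda^{17}/k$, and

$$H(\mathcal V_k)\ge\log_2k-17\log_2\lambda-C.$$

The exceptional event costs at most $(C/\lambda)\log_2k\le C$ in expectation. Now apply (2) and Lemma 8. ∎

### C. Open-loop scans and lower bounds

**Theorem 4.** Under Assumption 1, the following hold.

(a) Every open-loop strategy has $\mathbb E I_k\le L^{-c}$ for $k\le L^c$.

(b) Every tethered strategy, even one with full knowledge of $f$, has $\mathbb E I_k\le L^{-c}$ for $k\le c\log L$.

(c) If $q$ is compactly supported, every sensor-based strategy, tethered or not, has $\mathbb E I_k\le(\log L)^{-1/4}$ for $k\le(\log L)^{1/3}$.

*Proof.* Let $k\le\sqrt L$, and suppose that each mapped curve lies in a disc of radius $\sqrt L$. The bounded cells of $\mathcal V_k$ then have total measure $p\le k/L$. Writing $h_2$ for binary entropy, we get $H(\mathcal V_k)\le h_2(p)+p\log_2(2k)\le L^{-1/3}$. If $\varepsilon$ is the probability that some mapped curve lies in no such disc, (2) gives

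$$\mathbb E I_k\le L^{-1/3}+\varepsilon\log_2(2k+1).\tag{3}$$

For (a), apply Lemmas 2 and 3 around each $z_i$, which is independent of $f$. This gives $\varepsilon\le kL^{-c}$. For (b), Theorem 2(b) gives $\varepsilon\le L^{-c}$. Both claims follow after decreasing $c$.

For (c), write $f=\sum_uf_u$ with independent summands $f_u=q\star(W\mathbf 1_{u+[0,1)^2})$, supported in $B(u,\rho_0)$ for a constant $\rho_0\ge1$. Condition on the seed. We construct increasing radii $S_j$, starting from $S_0=2\rho_0$, and reveal the summands indexed by $B(z_j,S_j)$, where $z_j$ is now the $j$th launch point. The construction keeps the $j$th curve inside $B(z_j,S_j/2)$. The revealed summands thus determine the first $j$ curves, their readings, and the next launch point $z=z_{j+1}$.

Put $r_i=(2K)^{4i}S_j$, and consider the rings $\{r_i\le|x-z|<r_{i+1}\}$ for $i\ge1$. At most $2j$ of them meet an earlier disc. Call any other ring *successful* if the three annuli $A(z,(2K)^tr_i)$, $t=1,2,3$, contain circuits on which $f$ has signs $+,-,+$.

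Success depends only on the summands indexed by that ring. Each decision to reveal a summand uses only those already revealed, so the others retain their independent laws. By (1), the untouched rings therefore succeed independently, each with probability at least $(3/4)^3$.

Reveal outward from $z$ through the first successful ring $i$, and set $S_{j+1}=r_{i+1}$. That ring contains two nested zero isolines inside $B(z,S_{j+1}/2)$. By Lemma 3, they confine the next curve as required.

The stopping index has conditional mean at most $2j+3$. Hence $\mathbb E\log(S_{j+1}/S_j)\le C(j+1)$, and $\mathbb E\log S_k\le Ck^2$. Markov's inequality gives

$$\varepsilon\le\mathbb P(S_k>\sqrt L)\le Ck^2/\lambda\le C\lambda^{-1/3}.$$

Substitution in (3) proves (c). ∎

Define the *information deficit* of a strategy by

$$\Delta=\max_{1\le k\le L^2}\big(\log_2k-\mathbb E I_k\big).$$

**Corollary 1.** Under Assumption 1, the infimum of $\Delta$ over tethered, sensor-based strategies is $\Theta(\log\log L)$. Every open-loop strategy has $\Delta=\Theta(\log L)$. If $q$ is compactly supported, the infimum over all sensor-based strategies is also $\Theta(\log\log L)$.

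*Proof.* The upper bounds follow from Theorem 3 and from $\Delta\le2\log_2L$. For the lower bounds, take the largest $k$ allowed in each part of Theorem 4. ∎

## V. Conclusions and Open Problems

In the Gaussian fields considered here, two motion primitives suffice to cross or subdivide a large domain in polylogarithmically many steps. Critical percolation limits the number of well-separated contours in the way, and random elimination finds where to pass between them. The first bit of topological information then has polylogarithmic cost with feedback and polynomial cost without it.

The exponent $17$ has not been optimized. A split uses only $O(\log^2L)$ surveys, and the remaining factor comes from an exhaustive local routine. We do not know whether $O(\log L)$ primitives suffice, even for a robot that knows the field. Nor have we determined the deficit of the particular feedback rule in [1, Alg. 1].

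Our bounds count primitives, as in [1], and a single isoline may be very long. The algorithm also distinguishes levels that differ by a negative power of $L$. It remains open how much of its advantage survives a fixed amount of sensor noise, or a field that changes while it is being mapped.

## References

[1] D. Baronov and J. Baillieul, "Decision making for rapid information acquisition in the reconnaissance of random fields," arXiv:1107.5348, 2011.

[2] R. Sarkar, X. Zhu, J. Gao, L. J. Guibas, and J. S. B. Mitchell, "Iso-contour queries and gradient descent with guaranteed delivery in sensor networks," in *Proc. IEEE INFOCOM*, 2008.

[3] F. Bachoc, T. Cesari, and S. Gerchinovitz, "The sample complexity of level set approximation," arXiv:2010.13405, 2020.

[4] J. T. Chayes, L. Chayes, and R. Durrett, "Critical behavior of the two-dimensional first passage time," *J. Stat. Phys.*, vol. 45, 1986.

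[5] V. Beffara and D. Gayet, "Percolation of random nodal lines," *Publ. Math. IHÉS*, vol. 126, 2017.

[6] S. Muirhead and H. Vanneuville, "The sharp phase transition for level set percolation of smooth planar Gaussian fields," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 56, 2020. Numbering follows arXiv:1806.11545.

[7] J. Kleinberg, "Navigation in a small world," *Nature*, vol. 406, 2000.

[8] Y. Ben-Asher, E. Farchi, and I. Newman, "Optimal search in trees," *SIAM J. Comput.*, vol. 28, 1999.

[9] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, and N. E. Young, "Competitive paging algorithms," *J. Algorithms*, vol. 12, 1991.

[10] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[11] R. Arratia, S. Garibaldi, and A. W. Hales, "The van den Berg–Kesten–Reimer operator and inequality for infinite spaces," *Bernoulli*, vol. 24, 2018. Numbering follows arXiv:1508.05337.

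[12] K. S. Alexander, "Boundedness of level lines for two-dimensional random fields," *Ann. Probab.*, vol. 24, 1996.
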